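\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal D}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}

\title{\bf Few-Step Early Stopping Strategy using Neural Tangent Kernel Theory and Damped Chebyshev Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Early stopping ends the training of a neural network (NN) before it fits the noise in the data. Martin Xavier, Chamoin, Jerray and Fribourg bound the population loss after \emph{one} step of gradient descent, using the initial error and the top eigenvalue of the neural tangent kernel (NTK). We continue their step with an explicit sequence of learning rates, for which $k$ steps do the work of nearly $k^2$ ordinary steps. We bound the resulting population loss using the initial error and the whole initial NTK spectrum. Under the usual source and capacity conditions, the NN attains the optimal statistical rate in essentially the square root of the number of steps required by earlier results, with no increase of the width exponent. For instance, a $\tanh$ network with $\sqrt n\,\mathrm{polylog}(n)$ neurons, trained on $n$ samples, reaches an excess loss $O(n^{-1/2})$ in $3n^{1/4}$ steps instead of $n^{1/2}$. For learning rates fixed in advance, we prove a matching lower bound at large width.
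\end{abstract}

\section{Introduction}

An NN is usually trained by gradient descent (GD) on a set $S$ of $n$ samples from an unknown distribution $\D$. What matters is the population loss $L_\D$, whereas GD only sees the empirical loss $L_S$. One would like to know, before training, when to stop and which value of $L_\D$ is then guaranteed. One would also like to stop after few steps and to use few neurons.

Martin Xavier et al.~\cite{MX} give such a guarantee for a single step with learning rate $\beta/\lambda_1$, where $\lambda_1$ is the top NTK eigenvalue. Their bound accounts for the decrease of the error along one eigenvector, and they observe that their criterion rejects a second step when the NN is underparameterized. Their bound therefore does not in general approach the least possible loss as $n$ grows.

We keep their first step and continue with learning rates that are often far above the stability threshold $2/\lambda_1$. No momentum, preconditioning or projection is used. The results are the following.
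\begin{itemize}
\item We obtain an upper bound $\Omega_k$ on the population loss at the stopping times $k=1,3,7,15,\dots$ (Theorem~\ref{th:main}). It uses all the initial eigenvalues and needs no hypothesis on the NTK during training.
\item Let $s$ and $b$ be the source and capacity exponents, and let $T=n^{1/(2s+b)}$. For any $p\in[3/2,2)$, the excess loss is $O(T^{-2s})$ after $O(T^{1/p})$ steps (Theorem~\ref{th:rate}). For $s\le1$, $3\sqrt T$ steps suffice (Corollary~\ref{cor}).
\item For $s\ge1/2$, learning rates fixed in advance need at least of order $\sqrt T$ steps to give this guarantee (Theorem~\ref{th:lower}).
\end{itemize}

\subsection*{Comparison with related work}

The approach of \cite{MX} was pursued in \cite{Hoang} for the gradient flow of linear models. For nonlinear NNs in the NTK setting \cite{Jacot}, the closest result is that of Nguyen and M\"ucke \cite{NM}. With a smooth activation they obtain the rate $T^{-2s}$, which is the minimax rate of kernel regression \cite{CDV}. ReLU networks are treated in \cite{YL}, and deep networks of polynomial width in \cite{Zhou1,Zhou2}. These analyses follow ordinary kernel GD, which takes of order $T$ steps. The table gives the comparison for one hidden layer, up to logarithms and factors depending on the input dimension. The architectures differ slightly: \cite{NM,YL} have biases and \cite{NM} also trains the output layer, while we use the network of \cite{MX}.

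\begin{center}
\begin{tabular}{|l|l|c|c|}\hline
Activation & Result & Steps & Width\\\hline
smooth & \cite{NM} & $T$ & $T^{\max(2s,\,3-4s)}$\\
smooth & Theorem~\ref{th:rate}(a) & $T^{1/p}$, any $p<2$ & $T^{\max(2s,\,2-2s)}$\\\hline
ReLU, $s=1/2$ & \cite{YL} & $T$ & $T^{25/2}$\\
ReLU, $s=1/2$ & Theorem~\ref{th:rate}(b) & $T^{1/p}$, any $p<2$ & $T^{6}$\\\hline
\end{tabular}
\end{center}

For models that are linear in their parameters, momentum is known to reduce $T$ steps to $\sqrt T$ \cite{PR}. Chebyshev learning rates accelerate GD on quadratics without momentum \cite{Young}. Their stable ordering is due to Lebedev and Finogenov \cite{LF}, and was analyzed under additive perturbations by Agarwal, Goel and Zhang \cite{AGZ}. The reversed ordering, which we adopt, is also used in \cite{LZZ} within an adaptive rule for nonconvex optimization. On general smooth convex functions, the acceleration exponent of predetermined nonnegative learning rates is only about $1.27$ \cite{AP,YeLiu}. We add a damping of the Chebyshev rates, and a nonlinear stability analysis fine enough to apply when the width is much smaller than $n$.

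\section{Preliminaries}

\subsection*{Notation}
The symbol $\|\cdot\|$ stands for the Euclidean norm or the operator norm. Time intervals such as $(t_0,t]$ and $(t_0,t)$ are sets of integers. We write $\nu(t)$ for the largest power of two dividing $t$, with $\nu(0)=\infty$. We fix
\[p\in[3/2,2),\qquad \varepsilon=2-p.\]
The constants $C,C_0,C_2,C_3$ and $1/c,1/c_1$ depend only on $p$ and are bounded by polynomials in $1/\varepsilon$. The value of $C$ may change from line to line.

\subsection{Gradient descent and training error}
The network is that of \cite{MX}, with the weights $W=(w_1,\dots,w_m)$ measured from their initial value $W_0$:
\[
f(\theta,x)=\frac1\mu\sum_{r=1}^m a_r\zeta(w_r^\top x),\qquad W=W_0+\frac{\mu}{\sqrt m}\,\theta .
\]
Here $x\in\mathbb R^d$, $\|x\|=1$, $a_r=\pm1$, $\mu>0$, and $\zeta$ is 1-Lipschitz. The signs $a_r$ and $W_0$ are arbitrary, but independent of the i.i.d.\ sample $S=\{(x_i,y_i)\}_{i=1}^n$. Fix a version of $\zeta'$ bounded by $1$. Then $\nabla f(\theta,x)=m^{-1/2}(a_r\zeta'(w_r^\top x)x)_r$ has norm at most $1$, and $f$ is the integral of $\nabla f$ along every segment. We call $\zeta$ \emph{smooth} if $\zeta'$ is 1-Lipschitz, as for $\tanh$ and ELU. In that case $\nabla f$ is $\rho$-Lipschitz in $\theta$, with $\rho=\mu/m$.

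Let $v(\theta)=n^{-1/2}(f(\theta,x_i)-y_i)_i$ be the normalized training error, and let $J(\theta)$ be the matrix with rows $n^{-1/2}\nabla f(\theta,x_i)^\top$. Put $\Sigma=J^\top J$ and $g=J^\top v$. GD is the recursion
\[\theta_0=0,\qquad \theta_t=\theta_{t-1}-\eta_t\,g(\theta_{t-1}).\]
In the units of \cite{MX}, the learning rate is $\eta_t\mu^2/(mn)$. We write $v_0,J_0,\Sigma_0$ for the values at $\theta=0$, and assume $g(0)\neq0$ in Theorem~\ref{th:main} (otherwise GD does not move). The initial NTK matrix $H=J_0J_0^\top$ has eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_n\ge 0$ and orthonormal eigenvectors $u_i$. We put $A_i=|u_i^\top v_0|$.

For a time interval $I$, define the polynomials
\[P_I(\lambda)=\prod_{t\in I}(1-\eta_t\lambda),\qquad Q_I(\lambda)=\frac{1-P_I(\lambda)}{\lambda},\]
and write $P_k,Q_k$ when $I=(0,k]$. GD on the linearized error $v_0+J_0\theta$ gives the iterates $\hat\theta_k=-Q_k(\Sigma_0)J_0^\top v_0$, with error $P_k(H)v_0$.

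\subsection{Rademacher complexity and generalization error}
Let $L_S(\theta)=\|v(\theta)\|^2$ and $L_\D(\theta)=\E|f(\theta,x)-y|^2$.

\begin{proposition}\label{prop:rad}
Fix $M>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta$ such that $|f(\theta,x)-y|\le M$ $\D$-almost surely satisfies
\[L_\D(\theta)\le L_S(\theta)+\frac{6M\|\theta\|}{\sqrt n}+3M^2\sqrt{\frac{\log(2/\delta)}{2n}}.\]
If $|y|\le M/2$ and the predictions in $L_\D$ are clipped to $[-M/2,M/2]$, this holds for every $\theta$.
\end{proposition}
\begin{proof}
Width-free bounds of this type are known (see \cite{DG}). A short proof is in Appendix~\ref{app:rad}.
\end{proof}

\subsection{Sketch of the method}
By Proposition~\ref{prop:rad}, it is enough to predict $L_S(\theta_k)$ and $\|\theta_k\|$. We do so by showing that $\theta_k$ stays close to $\hat\theta_k$ (Theorem~\ref{th:track}).

The obstacle is that a step of length $T$ multiplies the linearization error by $T$. For $\mu=\sqrt m$ this error is of order $m^{-1/2}$, so a direct argument requires $m\gtrsim T^2$. We reach $m\approx T$ in two stages. First, we damp the Chebyshev rates so that the steps leading up to a long step suppress earlier errors (Proposition~\ref{prop:poly}). Second, we linearize the NN at the iterate from which the long step is taken, so that this step makes no linearization error. An induction over dyadic time intervals combines the two facts. The picture of short steps preparing a long one also appears, in another setting, in \cite{DDJ}.

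\section{Upper Bound on the Population Loss after $k$ GD Steps}

\begin{definition}\label{def:eta}
Choose $\Lambda\ge\min(1,6\lambda_1/5)$, $\Lambda>0$, and let
\[
\alpha_1=\frac\pi3,\qquad \alpha_{2t}=\frac{\alpha_t}2,\qquad \alpha_{2t-1}=\frac\pi2-\frac{\alpha_t}2,\qquad
\eta_t=\frac1{\Lambda(\sin\alpha_t)^{p}}.
\]
\end{definition}
The sequence does not depend on the stopping time. The value $p=2$ would give Chebyshev rates in the reversed order of \cite{LF,AGZ}. For $\beta\in(0,1]$, the choice $\Lambda=(4/3)^{p/2}\lambda_1/\beta$ is allowed and gives $\eta_1=\beta/\lambda_1$, the step of \cite{MX}.

A \emph{block} is an interval $((j-1)L,jL]$, where $j\ge1$ and $L$ is a power of two. It is \emph{odd} if $j$ is odd.

\begin{proposition}\label{prop:poly}
Let $\Lambda=1$ and $\lambda\in[0,1]$.
\begin{enumerate}
\item[(i)] $\nu(t)^p/4\le\eta_t\le2\nu(t)^p$. Moreover,
\[\sum_{l\le L}\nu(l)^p\le4L^p,\qquad \sum_{l\le L}\frac{\nu(l)^p}{l^{p/2}}\le CL^{p/2},\qquad \sum_{l\le L}\frac{\nu(l)^p}{l^{p}}\le C\log(2L).\]
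\item[(ii)] If $I=(t_0,t_0+L]$ with $L<\nu(t_0)$, then $|P_I(\lambda)|\le1$ and $(\lambda+L^{-p})|Q_I(\lambda)|\le10$. This covers odd blocks. For an odd block with $L^p\lambda>4$, we have $|P_I(\lambda)|\le p/2$.
\item[(iii)] If $1\le L\le\nu(t)$ and $j\ge0$, then $|P_{(t-L,t)}(\lambda)|\le C(1+L^p\lambda)^{-j}$, where $C$ also depends on $j$.
\item[(iv)] If $N$ is a power of two, then $(1+N^p\lambda)|P_{N-1}(\lambda)|\le9$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:poly}.\end{proof}

From now on, $N\ge2$ is a power of two, and
\[k=N-1,\qquad \tau=\tau_k=N^p/\Lambda.\]
By (i), $\tau$ is of the order of $\eta_1+\dots+\eta_k$. For $\sigma>0$ we use the two dual norms
\[\|u\|_{\theta,\sigma}^2=\|J(\theta)u\|^2+\|u\|^2/\sigma,\qquad \|u\|^*_{\theta,\sigma}=\|(\Sigma(\theta)+1/\sigma)^{-1/2}u\|.\]
The next definition measures the nonlinearity met up to time $k$.

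\begin{definition}\label{def:gamma}
A \emph{reference pair} is a vector $\theta^*$ and a number $R>0$ such that, with $v^*=v_0+J_0\theta^*$,
\[\|\theta^*\|\le R,\qquad \|J_0^\top v^*\|^*_{0,\tau}\le R/\sqrt\tau.\]
Let $\B=\{\theta:\|\theta\|\le C_0R\}$, with $C_0$ the constant of Theorem~\ref{th:track}. Put
\[
|v|_\B=\sup_{\theta\ne\theta'\in\B}\frac{\|(J(\theta)-J(\theta'))^\top v\|}{\|\theta-\theta'\|},\qquad
\omega=\sup_{\theta\in\B}\|J(\theta)-J_0\|.
\]
A \emph{nonlinearity factor} is any number $\gamma$ that satisfies one of
\begin{align}
\gamma&\ge\rho R\sqrt\tau+\tau|v^*|_\B &&(\zeta\text{ smooth}),\label{eq:g1}\\
\gamma&\ge\tau\omega\,(\sqrt\Lambda+\|v_0\|/R)\log_2N &&(\zeta\text{ 1-Lipschitz}).\label{eq:g2}
\end{align}
\end{definition}
For smooth $\zeta$, $|\cdot|_\B$ is a seminorm and $|v|_\B\le\rho\|v\|$.

\begin{theorem}[Weights and training error]\label{th:track}
There are constants $C_0,C,c$ such that, for any reference pair with a nonlinearity factor $\gamma\le c$, the iterates $\theta_0,\dots,\theta_k$ lie in $\B$ and
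\[
\|\theta_k-\hat\theta_k\|_{0,\tau}\le\frac{C\gamma R}{\sqrt\tau},\qquad
\Big|L_S(\theta_k)-\sum_{i=1}^nP_k(\lambda_i)^2A_i^2\Big|\le\frac{C\gamma R^2}{\tau}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:track}.\end{proof}

The ridge solution $\theta^*=-(\Sigma_0+1/\tau)^{-1}J_0^\top v_0$ satisfies $J_0^\top v^*=-\theta^*/\tau$. It therefore forms a reference pair with its norm
\[R_k=\Big(\sum_i\frac{\lambda_iA_i^2}{(\lambda_i+1/\tau_k)^2}\Big)^{1/2}.\]
Let $\gamma_k$ be a nonlinearity factor of this pair. We have $R_k\le\sqrt{\tau_k}\|v_0\|/2$ and $v^*=(I+\tau_kH)^{-1}v_0$. For smooth $\zeta$ we may thus take
\begin{equation}\label{eq:gk}
\gamma_k=\frac{3\mu}{2m}\,\tau_k\|v_0\|.
\end{equation}

\begin{definition}
Let
\[
\Omega_k=\sum_iP_k(\lambda_i)^2A_i^2+\frac{6M}{\sqrt n}\Big(\sum_i\lambda_iQ_k(\lambda_i)^2A_i^2\Big)^{1/2}
+C\gamma_kR_k\Big(\frac{R_k}{\tau_k}+\frac{6M}{\sqrt n}\Big),
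\]
where $C$ is the constant of Theorem~\ref{th:track}.
\end{definition}

\begin{theorem}[Upper bound on $L_\D$]\label{th:main}
Fix $M>0$. With probability at least $1-\delta$,
\[L_\D(\theta_k)\le\Omega_k+3M^2\sqrt{\frac{\log(2/\delta)}{2n}}\]
for all $k\in\{1,3,7,\dots\}$ such that $\gamma_k\le c$ and $|f(\theta_k,x)-y|\le M$ $\D$-almost surely. The last condition can be replaced by clipping, as in Proposition~\ref{prop:rad}.
\end{theorem}
\begin{proof}
Theorem~\ref{th:track} bounds $L_S(\theta_k)$ and gives $\|\theta_k\|\le\|\hat\theta_k\|+C\gamma_kR_k$. We have $\|\hat\theta_k\|^2=\sum_i\lambda_iQ_k(\lambda_i)^2A_i^2$. Proposition~\ref{prop:rad}, which is uniform in $\theta$, concludes.
\end{proof}

The strategy is to stop at the $k$ that minimizes $\Omega_k$ among those with $\gamma_k\le c$. With \eqref{eq:gk}, this time is computed from $v_0$ and $H$ before training. The width $m$ enters only through $\gamma_k$.

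\begin{remark}
Take $k=1$ and $\eta_1=\beta/\lambda_1$. In our units, and with the variation of the NTK neglected, the quantity $\Omega_1$ of \cite{MX} is at least
\[(1-\beta)^2A_1^2+\sum_{i\ge2}A_i^2+\frac{8M\eta_1\|v_0\|_1}{n}.\]
Our first term is $\sum_i(1-\beta\lambda_i/\lambda_1)^2A_i^2$, and our second is at most $6M\eta_1\|v_0\|_1/n$. Neither exceeds its counterpart. Our third term bounds the error made in treating the NTK recursion for $v$ as exact, which is done in \cite{MX}.
\end{remark}

\subsection*{Underparameterized case}
When the labels are a regular function plus noise, \eqref{eq:gk} is pessimistic, because the noise averages out in $|v^*|_\B$. This allows widths $m\ll n$.

Let $|y|\le1$, $\mu=\sqrt m$ and $\Lambda=1$. We use the paired initialization: $m$ is even, $w_1,\dots,w_{m/2}$ start i.i.d.\ $\mathcal N(0,I)$, and initially $w_{r+m/2}=w_r$, with $a_{r+m/2}=-a_r$. Thus $f(0,\cdot)=0$. Let $f^*(x)=\E[y\mid x]$. Let $\K$ be the integral operator on $L^2$ of the input distribution with kernel $x^\top x'\,\E_w[\zeta'(w^\top x)\zeta'(w^\top x')]$. We make the usual assumption \cite{CDV,NM}:
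\begin{equation}\label{eq:source}
f^*=\K^sh,\quad \|h\|_{L^2}\le B,\qquad \tr\,\K(\K+\lambda)^{-1}\le B\lambda^{-b}\quad(0<\lambda\le1),
\end{equation}
where $s>0$, $0<b\le1$ and $2s+b>1$. The excess loss is $\mathcal E(\theta)=L_\D(\theta)-\E|f^*(x)-y|^2=\|f(\theta,\cdot)-f^*\|_{L^2}^2$.

\begin{theorem}[Optimal rate in few steps]\label{th:rate}
Assume \eqref{eq:source}. Let $T=n^{1/(2s+b)}$, let $N\ge2$ be the least power of two with $N^p\ge T$, and let $k=N-1$, so that $k\le2T^{1/p}$. There are $C_*$ and $C_{**}$ with the following property. Suppose that $n\ge C_{**}$ and that either
\begin{enumerate}
\item[(a)] $|\zeta''|\le1$, $|\zeta'''|\le2$ and $m\ge C_{**}T^{\max(2s,\,2-2s)}$, or
\item[(b)] $\zeta$ is the ReLU and $m\ge C_{**}T^{\max(6s+3,\,7-2s)}\log^6n$.
\end{enumerate}
Then, with probability at least $1-\delta$,
\[\mathcal E(\theta_k)\le C_*\,n^{-2s/(2s+b)}.\]
For fixed $s,b,B$, the constants $C_*,C_{**}$ are polynomial in $1/\varepsilon$ and $\log(2/\delta)$. They do not depend on $d$. If $s\le1$, then $C_*$ does not depend on $p$.
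\end{theorem}
\begin{proof} See Appendix~\ref{app:rate}.\end{proof}

\begin{corollary}\label{cor}
Let $s\le1$, fix $\delta$, and take $p=2-1/\log n$. For large $n$, the excess loss is $O(n^{-2s/(2s+b)})$ after $k\le3\sqrt T$ steps, with probability at least $1-\delta$. The required widths are those of Theorem~\ref{th:rate}, with $C_{**}$ polylogarithmic in $n$.
\end{corollary}
\begin{proof}
We have $1/\varepsilon=\log n$ and $2T^{1/p}\le2\sqrt T\,n^{\varepsilon/3}\le3\sqrt T$.
\end{proof}

\begin{theorem}[Lower bound on the number of steps]\label{th:lower}
Let $\zeta$ be smooth and nonconstant, $d\ge2$, $s\ge1/2$ and $B\ge2$. Let $\eta_1,\dots,\eta_k$ be any real numbers, and let $n\ge(32k)^2$. There is a distribution satisfying \eqref{eq:source} such that, for all large enough $m$, with probability at least $1/2$,
\[\mathcal E(\theta_k)\ge c_*k^{-4s}.\]
The constant $c_*>0$ depends only on $\zeta$ and $s$.
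\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}.\end{proof}

Since $\sqrt T=o(\sqrt n)$, a guarantee $O(T^{-2s})$ valid at all large widths forces $k\gtrsim\sqrt T$, even if the learning rates are tuned to $n,s,b$ and $k$. Corollary~\ref{cor} matches this up to a constant for $1/2\le s\le1$. For $s>1$, Theorem~\ref{th:rate} comes arbitrarily close in the exponent.

\begin{example}
The learning rates are the powers $p/2$ of the numbers $1/\sin^2\alpha_t$, which begin
\[1.33,\ \ 4,\ \ 1.07,\ \ 14.9,\ \ 1.59,\ \ 2.70,\ \ 1.02,\ \ 58.7,\ \dots\]
Take $\zeta=\tanh$, and let $f^*$ lie in the reproducing kernel Hilbert space of the NTK. Then \eqref{eq:source} holds with $s=1/2$ and $b=1$, whatever the input distribution. An NN with $\sqrt n\,\mathrm{polylog}(n)$ neurons reaches an excess loss $O(n^{-1/2})$ in at most $3n^{1/4}$ steps. The result of \cite{NM} uses $\sqrt n$ steps at the same width, up to logarithms.
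\end{example}

\section{Final Remarks}
The one-step strategy of \cite{MX} can be continued until the optimal statistical rate is reached. For smooth activations and $1/2\le s\le1$, this happens with $m\ll n$, in a number of steps that is optimal in the sense of Theorem~\ref{th:lower}.

The results have some limits. We have not evaluated the constants, so we do not claim a better numerical bound on small examples such as that of \cite{MX}. The lower bound does not cover learning rates that depend on the sample or on $m$. The ReLU width in Theorem~\ref{th:rate}(b) exceeds $n$, and we do not claim that it is optimal. Deeper networks are not treated.

\appendix
\section{Appendix: Proof of Proposition~\ref{prop:poly}}\label{app:poly}

\emph{Proof of (i).} All the angles lie in $(0,\pi/2)$, and $\alpha_j>\pi/4$ for odd $j$. Since $\alpha_t=\alpha_{t/\nu(t)}/\nu(t)$, concavity of the sine gives
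\begin{equation}\label{eq:sin}
\frac1{\sqrt2\,\nu(t)}\le\sin\alpha_t\le\frac2{\nu(t)}.
\end{equation}
This bounds $\eta_t$. Next, $\sum_{l\le L}\nu(l)^p\le\sum_{2^i\le L}(L/2^i)2^{ip}\le L^p/(1-2^{1-p})\le4L^p$. The other two sums follow by splitting the range of $l$ dyadically.

\smallskip
\emph{Comparison with the Chebyshev product.} Put $z=\lambda^{1/p}=\sin\phi$ and $\Pi_I=\prod_{t\in I}(1-z^2/\sin^2\alpha_t)$. For $u\ge0$ we have $|1-u^p|\le|1-u^2|$. For $u\ge1$, concavity gives $|1-u^p|\le\frac p2|1-u^2|$. Hence
\begin{equation}\label{eq:damp}
|P_I(\lambda)|\le(p/2)^{n_I}|\Pi_I|,\qquad n_I=\#\{t\in I:\sin\alpha_t\le z\}.
\end{equation}
We have the identity
\[\Big(1-\frac{\sin^2\phi}{\sin^2(\alpha/2)}\Big)\Big(1-\frac{\sin^2\phi}{\cos^2(\alpha/2)}\Big)=1-\frac{\sin^22\phi}{\sin^2\alpha}.\]
By induction on $L$, it gives the classical factorization \cite{LF,AGZ} for a block:
\begin{equation}\label{eq:cheb}
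\Pi_{((j-1)L,jL]}=1-\frac{\sin^2L\phi}{\sin^2\alpha_j}.
\end{equation}

\emph{Proof of (ii).} For an odd block, $\sin^2\alpha_j\ge1/2$, so $|\Pi_I|\le1$. If $L<\nu(t_0)$, the binary expansion of $L$ splits $(t_0,t_0+L]$ into successive odd blocks of decreasing lengths. Hence $|P_I|\le1$ and $\lambda|Q_I|\le2$. Also $Q_I=\sum_{t\in I}\eta_tP_{(t_0,t)}$ and $\nu(t_0+l)=\nu(l)$ for $1\le l\le L$, so $|Q_I|\le8L^p$ by (i). Finally, if $I$ is a block and $L^p\lambda>4$, then $z>2/L$. By \eqref{eq:sin}, the last index of $I$ is then counted in $n_I$.

\smallskip
\emph{Proof of (iii).} Write $L=L_1+\dots+L_r$ with decreasing powers of two. Split $(t-L,t)$, from right to left, into $I_1=(t-L_1,t)$ and blocks $I_2,\dots,I_r$ of lengths $L_2,\dots,L_r$. Put $\alpha=\alpha_t$, so that $L_1\alpha=\alpha_{t/L_1}<\pi/2$. Dividing \eqref{eq:cheb} by its last factor gives
\[
|\Pi_{I_1}|=\left|\frac{\sin L_1(\alpha-\phi)\,\sin L_1(\alpha+\phi)}{\sin(\alpha-\phi)\,\sin(\alpha+\phi)}\right|\frac{\sin^2\alpha}{\sin^2L_1\alpha}\le\frac{(L_1\alpha)^2}{\sin^2L_1\alpha}\le\frac{\pi^2}4,
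\]
with the case $\phi=\alpha$ following by continuity. For $i\ge2$, the right endpoint of $I_i$ has $\nu=L_{i-1}$. So \eqref{eq:sin} and \eqref{eq:cheb} give
\[|\Pi_{I_i}|\le\max\{1,\ 2(L_{i-1}/L_i)^2\min(1,L_i^2z^2)\}\le(Y_{i-1}/Y_i)^3,\qquad Y_i=\max(1,2L_iz).\]
Indeed, if $2L_iz\ge1$, then $Y_{i-1}/Y_i=L_{i-1}/L_i\ge2$. Otherwise $Y_i=1$ and the maximum is at most $Y_{i-1}^2$. The product telescopes, and $|\Pi_{(t-L,t)}|\le\frac{\pi^2}4(1+2Lz)^3$.

For $z>0$, the least power of two that is at least $2/z$ is less than $4/z$, and all its multiples in $I$ are counted in $n_I$. Hence $n_{(t-L,t)}\ge Lz/4-2$. Since $p/2\le e^{-\varepsilon/2}$, \eqref{eq:damp} yields
\[|P_{(t-L,t)}(\lambda)|\le5(1+2Lz)^3e^{-\varepsilon Lz/8}.\]
As $1+L^p\lambda\le(1+Lz)^2$, this proves (iii) with a constant $O_j(\varepsilon^{-3-2j})$.

\smallskip
\emph{Proof of (iv).} We have $|P_{N-1}|\le1$ and $\eta_N\lambda|P_{N-1}|=|P_{N-1}-P_N|\le2$, while $\eta_N\ge N^p/4$. \qed

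\section{Appendix: Proof of Theorem~\ref{th:track}}\label{app:track}

Items (i)--(iv) refer to Proposition~\ref{prop:poly}. We always have $\|J_0\|^2\le\Lambda$. Under \eqref{eq:g1}, we also have $\|J\|^2\le\Lambda$ on all of $\B$. This is clear if $\Lambda\ge1$. Otherwise, $\tau\ge1/\Lambda$ gives $\|J\|\le\sqrt{5\Lambda/6}+\rho C_0R\le(\sqrt{5/6}+C_0\gamma)\sqrt\Lambda$, and $c$ is small.

Replacing $\theta$ by $\sqrt\Lambda\,\theta$ changes $(R,\tau,\rho,|\cdot|_\B,\omega)$ into $(\sqrt\Lambda R,\Lambda\tau,\rho/\Lambda,|\cdot|_\B/\Lambda,\omega/\sqrt\Lambda)$. The hypotheses and conclusions are unchanged, so we assume $\Lambda=1$. We also assume $\gamma\le1$.

Let $g_\theta(\theta')=g(\theta)+\Sigma(\theta)(\theta'-\theta)$ and $\Delta_\theta(\theta')=v(\theta')-v(\theta)-J(\theta)(\theta'-\theta)$. Then
\begin{align}
(g-g_\theta)(\theta')&=J(\theta)^\top\Delta_\theta(\theta')+(J(\theta')-J(\theta))^\top v(\theta'),\label{eq:rem}\\
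\theta_t-\hat\theta_t&=-\sum_{t'\le t}\eta_{t'}P_{(t',t]}(\Sigma_0)\,(g-g_0)(\theta_{t'-1}),\label{eq:duh}\\
\hat\theta_t-\theta^*&=-P_t(\Sigma_0)\theta^*-Q_t(\Sigma_0)J_0^\top v^*.\label{eq:lin}
\end{align}

\subsection*{Smooth case: one block}
Assume \eqref{eq:g1}. We use three elementary facts.
\begin{enumerate}
\item[(F1)] $\|J(\theta)^\top u\|^*_{\theta,\sigma}\le\|u\|$, $\ \|u\|^*_{\theta,\sigma}\le\sqrt\sigma\|u\|$, and $\|\Sigma(\theta)u\|^*_{\theta,\sigma}\le\|u\|_{\theta,\sigma}$. The dual norm is nondecreasing in $\sigma$.
\item[(F2)] Moving the base point from $\theta$ to $\theta'$ multiplies either norm by at most $1+\rho\sqrt\sigma\|\theta-\theta'\|$.
\item[(F3)] If $\theta,\theta'\in\B$ are at distance $D$, then $\|(g-g_\theta)(\theta')\|^*_{\theta,\sigma}\le\rho D^2+\sqrt\sigma D\,|v(\theta')|_\B$, by \eqref{eq:rem}.
\end{enumerate}

Consider a block $I=(t-L,t]$. Put $\sigma=L^p$, $\bar\theta=\theta_{t-1}$, $\bar\Sigma=\Sigma(\bar\theta)$ and $\bar g=g_{\bar\theta}$. Running the steps of $I$ from $\theta_{t-L}$ with $\bar g$ in place of $g$ leads to
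\[\tilde\theta=\theta_{t-L}-Q_I(\bar\Sigma)\,\bar g(\theta_{t-L}).\]
For $1\le l<L$, put
\[D_l=\|\theta_{t-l-1}-\bar\theta\|,\qquad \kappa_l=|v(\theta_{t-l-1})|_\B,\qquad G_l=\nu(l)^p\,l^{-2p}\,(\rho D_l^2+l^{p/2}D_l\kappa_l).\]

\begin{lemma}\label{lem:duh}
If $I$ is odd and $\theta_{t-L},\dots,\theta_{t-1}\in\B$, then $\|\theta_t-\tilde\theta\|_{\bar\theta,\sigma}\le C\sigma\sum_{1\le l<L}G_l$.
\end{lemma}
\begin{proof}
As in \eqref{eq:duh},
\[\theta_t-\tilde\theta=-\sum_{l=0}^{L-1}\eta_{t-l}P_{(t-l,t]}(\bar\Sigma)\,(g-\bar g)(\theta_{t-l-1}).\]
The term $l=0$, which carries the long step, vanishes because $\bar g(\bar\theta)=g(\bar\theta)$. For $l\ge1$ we have $\eta_{t-l}\le2\nu(l)^p$. Since $\nu(t)=L$, we also have $|1-\eta_t\lambda|\le2\sigma(\lambda+l^{-p})$. By (iii) with $j=2$, for $\lambda\in[0,1]$,
\[(\lambda+1/\sigma)^{1/2}(\lambda+l^{-p})^{1/2}|P_{(t-l,t]}(\lambda)|\le C\sigma l^{-2p}.\]
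Thus $\|P_{(t-l,t]}(\bar\Sigma)u\|_{\bar\theta,\sigma}\le C\sigma l^{-2p}\|u\|^*_{\bar\theta,l^p}$, and (F3) concludes.
\end{proof}

Put $q=1-\varepsilon/12$ and $K=144/\varepsilon$, so that $K(1-q)=12$. Call $\theta$ \emph{$(\sigma,E,\kappa)$-admissible} if
\[\|g(\theta)\|^*_{\theta,\sigma}\le E,\qquad |v(\theta)|_\B+K\rho E\le\kappa,\]
and the ball of center $\theta$ and radius $K\sqrt\sigma E$, called \emph{its ball}, lies in $\B$. Admissibility is preserved when $\sigma$ decreases.

\begin{lemma}\label{lem:block}
There is $c_1$ with the following property. Let $I=(t-L,t]$ be a block and $\sigma=L^p$. Suppose that $\theta=\theta_{t-L}$ is $(\sigma,E,\kappa)$-admissible, with $\kappa\sigma\le c_1$.
\begin{enumerate}
\item[(a)] The iterates $\theta_{t-L},\dots,\theta_{t-1}$ lie in the ball of $\theta$ and satisfy $|v|_\B\le\kappa$. Moreover, $D_l\le Cl^{p/2}E$ and $\sum_{1\le l<L}G_l\le C\kappa E$.
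\item[(b)] If $I$ is odd, then $\theta_t$ is $(\sigma/2,qE,\kappa)$-admissible, and its ball lies in that of $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $L$. The constants $C$ below depend neither on $L$ nor on $c_1\le1$.

(a) This is trivial for $L=1$. For $t-L<t'<t$, the interval $(t-L,t']$ is a succession of odd blocks of decreasing lengths less than $L$. Halving a length divides its $p$-th power by more than $2$, so (b) applies to each of these blocks in turn. This proves the first assertion.

Put $L_i=L/2^i$ and $\sigma_i=L_i^p$. The iterate $\theta_{t-L_i}$ is reached after $i$ such blocks, so it is $(\sigma_i,q^iE,\kappa)$-admissible. By the same argument, the later iterates up to $\theta_{t-1}$ lie in its ball. For $L_i/2\le l<L_i$ we thus have
\[D_l\le2Kq^i\sqrt{\sigma_i}E\le Cl^{p/2}E.\]
Using $K\rho E\le\kappa$ and (i), the sum of the $G_l$ over this range is at most $4\sigma_i\cdot16\sigma_i^{-2}\cdot6Kq^i\sigma_i\kappa E$. It remains to sum the geometric series in $q^i$.

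(b) Put $\vartheta=\kappa\sigma$. By (a) and Lemma~\ref{lem:duh}, $\|\theta_t-\tilde\theta\|_{\bar\theta,\sigma}\le C\vartheta E$. Since $\|\bar\theta-\theta\|\le K\sqrt\sigma E$, (F2) and (F3) give
\[\|\bar g(\theta)\|^*_{\bar\theta,\sigma}\le(1+C\vartheta)E.\]
By (ii), $\|\theta_t-\theta\|_{\bar\theta,\sigma}\le(10+C\vartheta)E\le11E$ if $c_1$ is small. In particular $\|\theta_t-\theta\|\le11\sqrt\sigma E$. As $11+K/\sqrt2\le K$, the new ball lies in the old one.

On the segment from $\theta$ to $\theta_t$ we have $\|J-J(\bar\theta)\|\le2\rho K\sqrt\sigma E$. Hence $\|v(\theta_t)-v(\theta)\|\le(11+22\vartheta)E\le12E$, and
\[|v(\theta_t)|_\B+K\rho qE\le|v(\theta)|_\B+(12+Kq)\rho E\le\kappa.\]

It remains to bound the gradient, which we write as
\[g(\theta_t)=P_I(\bar\Sigma)\bar g(\theta)+\bar\Sigma(\theta_t-\tilde\theta)+(g-\bar g)(\theta_t).\]
In the norm $\|\cdot\|^*_{\bar\theta,\sigma/2}$, the last two terms are at most $C\vartheta E$, by (F1) and (F3). For the first term, distinguish $\sigma\lambda\le4$ from $\sigma\lambda>4$ in (ii):
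\[|P_I(\lambda)|\sqrt{\frac{\sigma\lambda+1}{\sigma\lambda+2}}\le\max\Big(\sqrt{5/6},\,\frac p2\Big)\le1-\frac\varepsilon6.\]
Moving the base point to $\theta_t$ by (F2), we get $\|g(\theta_t)\|^*_{\theta_t,\sigma/2}\le(1-\varepsilon/6+C\vartheta)E\le qE$ if $c_1$ is small.
\end{proof}

\subsection*{Smooth case: the whole trajectory}
Let $C_2=11+\sup(1+L^p\lambda)^{1/2}|P_L(\lambda)|$, the supremum being over powers of two $L$ and $\lambda\in[0,1]$. It is finite by (i) and (iii). We claim that, for all powers of two $L<N$,
\begin{equation}\label{eq:claim}
\|\theta_L-\theta^*\|_{0,L^p}\le C_2R/L^{p/2}.
\end{equation}

\emph{Step 1: consequences of \eqref{eq:claim}.} Suppose $\|\theta-\theta^*\|_{0,\sigma}\le C_2R/\sqrt\sigma$ with $\sigma\le\tau$. Then $\|\theta\|\le(C_2+1)R$. Since $\rho R\le\gamma/\sqrt\tau$, we have $\|v(\theta)-v^*\|\le CR/\sqrt\sigma$, and so $|v(\theta)|_\B\le C\gamma/\sqrt{\sigma\tau}$. From $g_0(\theta)=J_0^\top v^*+\Sigma_0(\theta-\theta^*)$ and (F1)--(F3), we get $\|g(\theta)\|^*_{\theta,\sigma}\le C_3R/\sqrt\sigma$, where $C_3$ depends only on $C_2$.

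We now \emph{define} $C_0=C_2+1+KC_3$. Then $\theta$ is $(\sigma,E,\kappa)$-admissible with
\begin{equation}\label{eq:adm}
E=C_3R/\sqrt\sigma,\qquad \kappa=C\gamma/\sqrt{\sigma\tau},
\end{equation}
and $\kappa\sigma\le C\gamma\le c_1$ if $c$ is small. This applies in particular to $\theta_0=0$ with $\sigma=1$.

Let $L\le N$ be a power of two, and suppose that \eqref{eq:claim} holds for all smaller powers $L'$. Lemma~\ref{lem:block}(a), applied to the blocks $(L',2L']$, gives
\begin{equation}\label{eq:all}
\theta_t\in\B,\qquad |v(\theta_t)|_\B\le C\gamma\,(t+1)^{-p/2}\tau^{-1/2}\qquad(0\le t<L).
\end{equation}

\emph{Step 2: proof of \eqref{eq:claim}.} We use induction on $L$, so \eqref{eq:all} is available. Apply Lemma~\ref{lem:duh} to the odd block $(0,L]$, with $\sigma=L^p$; the sum is empty if $L=1$. Lemma~\ref{lem:block}(a) for the block $(L/2,L]$ and \eqref{eq:adm} give $\sigma\sum_{l<L/2}G_l\le C\gamma R/\sqrt\tau$. For $l\ge L/2$, put $t'=L-l$ and use $\nu(l)=\nu(t')$, $D_l\le2C_0R$, \eqref{eq:all} and (i):
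\[\sigma\sum_{l\ge L/2}G_l\le\frac C\sigma\sum_{t'\le L/2}\nu(t')^p\Big(\rho R^2+\frac{\sqrt\sigma R\gamma}{t'^{\,p/2}\sqrt\tau}\Big)\le\frac{C\gamma R}{\sqrt\tau}.\]
Hence $\|\theta_L-\tilde\theta\|_{\bar\theta,\sigma}\le C\gamma R/\sqrt\tau$.

Next, $\tilde\theta-\theta^*=-P_L(\bar\Sigma)\theta^*-Q_L(\bar\Sigma)\bar g(\theta^*)$. The vector $v(\bar\theta)+J(\bar\theta)(\theta^*-\bar\theta)$ equals $v^*+e$ with $\|e\|\le C\rho R^2$. Therefore
\[\bar g(\theta^*)=J_0^\top v^*+(J(\bar\theta)-J_0)^\top v^*+J(\bar\theta)^\top e,\]
and (F1), (F2) and \eqref{eq:g1} give $\|\bar g(\theta^*)\|^*_{\bar\theta,\sigma}\le(1+C\gamma)R/\sqrt\tau$. By (ii) and the definition of $C_2$,
\[\|\theta_L-\theta^*\|_{\bar\theta,\sigma}\le(C_2-1+C\gamma)R/\sqrt\sigma.\]
Moving the base point to $0$ proves \eqref{eq:claim} if $c$ is small. In particular, \eqref{eq:all} holds with $L=N$.

\smallskip
\emph{Step 3: comparison with $\hat\theta_k$.} Let $D_l,\kappa_l$ refer to the block $(0,N]$. We have $D_l\le CRl^{p/2}/\sqrt\tau$ for all $l$. For $l<N/2$ this is Lemma~\ref{lem:block}(a) for $(N/2,N]$, and otherwise it follows from $D_l\le2C_0R$.

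In each term of \eqref{eq:duh} with $t=k$, subtract $J_0^\top\Delta_0(\theta_k)$ from $(g-g_0)(\theta_{t'-1})$. Since $\sum_{t'\le k}\eta_{t'}P_{(t',k]}=Q_k$, the subtracted parts add up to $Q_k(\Sigma_0)J_0^\top\Delta_0(\theta_k)$. By (ii), this vector has norm $\|\cdot\|_{0,\tau}$ at most $C\rho R^2$. The map $\Delta_0$ is $\rho C_0R$-Lipschitz on $\B$, and (iii) gives
\begin{equation}\label{eq:smooth}
\|P_{(N-l,N)}(\Sigma_0)u\|_{0,\tau}\le Cl^{-p}\|u\|^*_{0,l^p}.
\end{equation}
With \eqref{eq:rem} and \eqref{eq:all}, we obtain
\begin{align*}
\|\theta_k-\hat\theta_k\|_{0,\tau}
&\le C\rho R^2+C\sum_{l=1}^{N-1}\frac{\nu(l)^p}{l^p}\big(\rho RD_l+l^{p/2}R\kappa_l\big)\\
&\le\frac{C\gamma R}{\sqrt\tau}\Big(1+\sum_{l=1}^{N-1}\frac{\nu(l)^p}{l^{p/2}(N-l)^{p/2}}\Big).
\end{align*}
The last sum is at most $C$, by (i) and the symmetry $\nu(l)=\nu(N-l)$.

\subsection*{Lipschitz case}
Assume \eqref{eq:g2}, with the same $C_0\ge13$. Then $\omega\le1$. For $\theta\in\B$ we have $\|\Delta_0(\theta)\|\le\omega C_0R$ and $\|v(\theta)\|\le\|v_0\|+2C_0R$. So \eqref{eq:rem} gives
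\begin{equation}\label{eq:crude}
\|(g-g_0)(\theta)\|\le C\gamma R/(\tau\log_2N).
\end{equation}
For $t\le k$, split $(0,t]$ into odd blocks $(t_i-L_i,t_i]$ of decreasing lengths. By (ii), $|P_{(t_i,t]}|\le1$. By (i) and (iii), $|P_{(t_i-l,t_i]}|\le C(L_i/l)^p$ for $1\le l<L_i$. Using (i) again,
\[\sum_{t'\le t}\eta_{t'}\|P_{(t',t]}(\Sigma_0)\|\le C\sum_iL_i^p\log(2L_i)\le C\tau\log_2N.\]
If $\theta_0,\dots,\theta_{t-1}\in\B$, then \eqref{eq:duh} gives $\|\theta_t-\hat\theta_t\|\le C\gamma R\le R$. By \eqref{eq:lin} and (ii), $\|\hat\theta_t\|\le12R$. Thus $\theta_t\in\B$, by induction, for all $t\le k$. Finally, \eqref{eq:duh}, \eqref{eq:smooth}, \eqref{eq:crude} and (i) give
\[\|\theta_k-\hat\theta_k\|_{0,\tau}\le\frac{C\gamma R}{\tau}\sum_{l<N}\frac{\nu(l)^p}{l^{p/2}}\le\frac{C\gamma R}{\sqrt\tau}.\]

\subsection*{Training error}
Let $u=\theta_k-\hat\theta_k$ and $\Delta=\Delta_0(\theta_k)$. Then
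\[v(\theta_k)=P_k(H)v_0+J_0u+\Delta,\qquad P_k(H)v_0=v^*+J_0(\hat\theta_k-\theta^*).\]
In both cases $\|J_0u+\Delta\|\le C\gamma R/\sqrt\tau$. By \eqref{eq:lin}, (ii) and (iv), $\|J_0(\hat\theta_k-\theta^*)\|\le19R/\sqrt\tau$. By duality, $|\langle v^*,J_0u\rangle|\le C\gamma R^2/\tau$. Lastly, $|\langle v^*,\Delta\rangle|$ is at most $|v^*|_\B\|\theta_k\|^2$ under \eqref{eq:g1}, and at most $(\|v_0\|+R)\omega C_0R$ under \eqref{eq:g2}. Both are at most $C\gamma R^2/\tau$. Expanding $\|v(\theta_k)\|^2$ completes the proof. \qed

\section{Appendix: Proof of Theorem~\ref{th:rate}}\label{app:rate}

In this proof, $\lesssim$ hides factors that depend on $s,b,B$ and polynomially on $\log(2/\delta)$, but not on $p$. We intersect a bounded number of events, each with failure probability a fixed fraction of $\delta$. We use two standard inequalities.
\begin{enumerate}
\item[(B1)] If $Z_1,\dots,Z_j$ are i.i.d.\ in a Hilbert space and $\|Z_i\|\le z$, then with probability $1-\delta$ their average is within $O\big((z/j+\sqrt{\E\|Z_1\|^2/j})\log(2/\delta)\big)$ of $\E Z_1$ \cite[Prop.~2]{CDV}.
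\item[(B2)] Let $\varphi_1,\dots,\varphi_n$ be i.i.d.\ with $\|\varphi_i\|\le1$. Let $\Gamma=\E\varphi_1\varphi_1^\top$, and let $\hat\Gamma$ be its empirical version. If $\lambda\le1$ and $n$ exceeds an absolute constant times $\lambda^{-1}\log(2/(\lambda\delta))$, then $\Gamma+\lambda\preceq2(\hat\Gamma+\lambda)$ with probability $1-\delta$. This follows from \cite[Thm.~7.7.1]{Tropp}; see also \cite{RR}.
\end{enumerate}
Steps 1 and 2 are random-feature arguments in the manner of \cite{RR,NM}.

Put $\lambda=1/\tau$ and $\bar R=\tau^{\max(0,1/2-s)}$. Since $T\le\tau\le4T$, in both cases (a) and (b) we have
\begin{equation}\label{eq:scales}
m\gtrsim\bar R^4\tau^{2s}\ge\tau,\qquad n\gtrsim\tau^{2s+b}\ge\max(\tau,\bar R\tau^{s+1/2}),\qquad \lambda^s\le\bar R/\sqrt\tau.
\end{equation}
Let $\varphi(x)=\nabla f(0,x)$, and let $\Phi$ map $\theta$ to $\varphi(\cdot)^\top\theta\in L^2$. Put $\Gamma=\Phi^*\Phi$ and $\K_m=\Phi\Phi^*$. The operator $\K_m$ is the average of $m/2$ i.i.d.\ positive operators $Z_r$ with trace at most $1$ and mean $\K$. For positive operators $X,Y$ of norm at most $1$ and $u>0$, we recall the classical inequality
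\begin{equation}\label{eq:power}
\|X^u-Y^u\|\le\max(1,u)\,\|X-Y\|_{\rm HS}^{\min(1,u)}.
\end{equation}

\emph{Step 1: the initialization.} We construct $\theta^*$, independent of $S$, such that
\[\|\theta^*\|\lesssim\bar R,\qquad e:=\Phi\theta^*-f^*\quad\text{satisfies}\quad\|e\|_{L^2}\lesssim\lambda^s.\]

If $s\le1$, let $\psi=(\K+\lambda)^{-1}f^*$ and $\theta^*=\Phi^*\psi$. Then $\|\psi\|\le B\lambda^{s-1}$ and $\E\|Z_r\psi\|^2\le\langle\psi,\K\psi\rangle\le B^2\bar R^2$. By (B1) and \eqref{eq:scales},
\[\|(\K_m-\K)\psi\|\lesssim\lambda^{s-1}/m+\bar R/\sqrt m\lesssim\lambda^s.\]
This bounds $e=(\K_m-\K)\psi-\lambda\psi$. It also gives $\|\theta^*\|^2=\langle\psi,\K_m\psi\rangle\lesssim\bar R^2+\lambda^{2s-1}\lesssim\bar R^2$.

If $s>1$, let $\theta^*=\Phi^*\K_m^{s-1}h$. By (B1) and \eqref{eq:power}, $\|e\|_{L^2}\le B\|\K_m^s-\K^s\|\lesssim m^{-1/2}\lesssim\lambda^s$. By the polar decomposition of $\Phi$, we have $\theta^*=\Gamma^{s-1/2}h'$ with $\|h'\|\le B$.

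We also need the effective dimension of $\Gamma$. The map $X\mapsto\tr X(X+\lambda)^{-1}$ is concave, with derivative $\lambda(\K+\lambda)^{-2}\preceq(\K+\lambda)^{-1}$ at $\K$. Hence
\[\tr\Gamma(\Gamma+\lambda)^{-1}=\tr\K_m(\K_m+\lambda)^{-1}\le B\tau^b+\tr(\K+\lambda)^{-1}\K_m\lesssim\tau^b.\]
The last step uses (B1): the final trace is an average of $m/2$ i.i.d.\ variables in $[0,\tau]$ with mean at most $B\tau^b$.

\smallskip
\emph{Step 2: the linearized iterate.} Condition on the initialization. Since $2s+b>1$, (B2) applies when $C_{**}$ is large. It gives
\begin{equation}\label{eq:pop}
\|\Phi u\|_{L^2}\le\sqrt2\,\|u\|_{0,\tau},\qquad \|u\|^*_{0,\tau}\le\sqrt2\,\|(\Gamma+\lambda)^{-1/2}u\|.
\end{equation}
Let $\xi_i=y_i-f^*(x_i)$. The vector $(\Gamma+\lambda)^{-1/2}J_0^\top v^*$ is the average of the vectors $(\Gamma+\lambda)^{-1/2}\varphi(x_i)(e(x_i)-\xi_i)$. These have norm $\lesssim\sqrt\tau\bar R$ and second moment $\lesssim\tau^b+\tau\lambda^{2s}$, and their mean has norm at most $\|e\|_{L^2}$. By (B1) and \eqref{eq:scales},
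\[\|J_0^\top v^*\|^*_{0,\tau}\lesssim\lambda^s.\]
So $(\theta^*,R)$ is a reference pair for a deterministic $R$ with $\bar R\le R\lesssim\bar R$.

If $s\le1$, then (iv) and \eqref{eq:pop} give
\[\|P_k(\Sigma_0)\theta^*\|_{0,\tau}\le9\lambda\|\theta^*\|^*_{0,\tau}\le9\sqrt2\,\lambda\|\psi\|\lesssim\lambda^s.\]
If $s>1$, put $u=s-1/2$. By (B1) and \eqref{eq:power}, $\|\Gamma^u-\Sigma_0^u\|\lesssim n^{-\min(1,u)/2}\lesssim\lambda^u$. Write $\theta^*=\Sigma_0^uh'+(\Gamma^u-\Sigma_0^u)h'$ and use (iii) with $t=L=N$ and $j=s$. This gives $\|P_k(\Sigma_0)\theta^*\|_{0,\tau}\lesssim C\lambda^s$. By \eqref{eq:lin}, (ii) and \eqref{eq:pop},
\begin{equation}\label{eq:linrisk}
\|\Phi\hat\theta_k-f^*\|_{L^2}\lesssim\lambda^s\ \ (s\le1),\qquad \|\Phi\hat\theta_k-f^*\|_{L^2}\lesssim C\lambda^s\ \ (s>1).
\end{equation}

\emph{Step 3: the nonlinearity.} We show that there is a nonlinearity factor $\gamma$ with
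\begin{equation}\label{eq:goal}
\gamma\lesssim C\,C_{**}^{-1/6}\,\frac{\lambda^s\sqrt\tau}{\bar R},\qquad
\sup_{\theta\in\B}\|f(\theta,\cdot)-\Phi\theta\|_{L^2}\le\frac{C\gamma R}{\sqrt\tau}.
\end{equation}
Below, $w_r$ denotes an initial weight.

\emph{Case (a).} Here $\rho=m^{-1/2}$. The second part of \eqref{eq:goal} holds because its left side is at most $\rho C_0^2R^2$. We have $v^*=n^{-1/2}(e(x_i)-\xi_i)_i$. By (B1), $\frac1n\sum_ie(x_i)^2\lesssim\lambda^{2s}+\bar R^2/n\lesssim\bar R^2/\tau$. So $e$ contributes $\lesssim\rho\bar R/\sqrt\tau$ to $|v^*|_\B$.

The Hessian of $\theta\mapsto\frac1n\sum_i\xi_if(\theta,x_i)$ is block diagonal, with one block per neuron. So the noise contributes at most $\rho\max_rX_r$, where
\[X_r=\sup_{\|u\|\le C_0R,\ \|u'\|\le1}\Big|\frac1n\sum_i\xi_i\,\zeta''(w_r^\top x_i+u^\top x_i)\,(u'^\top x_i)^2\Big|.\]
The summands are centered and bounded by $2$. They vanish for $u'=0$, and they are $6$-Lipschitz functions of $(u^\top x_i,u'^\top x_i)$. The vector contraction inequality \cite{Maurer} states that $\E\sup\sum_i\epsilon_ih_i(z_i)\le\sqrt2L\,\E\sup\sum_{i,j}\epsilon_{ij}z_{ij}$, for $L$-Lipschitz $h_i$ and independent random signs. With symmetrization, it gives $\E X_r\le CR/\sqrt n$. McDiarmid's inequality and a union bound then give $\max_rX_r\lesssim C\bar R\sqrt{\log m/n}$. So \eqref{eq:g1} holds with
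\[\gamma\lesssim C\bar R\sqrt{\frac\tau m}\Big(1+\sqrt{\frac{\tau\log m}n}\Big).\]
The right side decreases in $m\ge3$, so we may evaluate it at $m=C_{**}T^{\max(2s,2-2s)}\le n^3$. There $\tau\log m\lesssim n$, and \eqref{eq:goal} follows.

\emph{Case (b).} We count sign changes, as in \cite{JLT}. Put $z=(\bar R^2/m)^{1/3}$. A neuron can change its activation at $x$ only if $|w_r^\top x|\le z$ or its weight moves by more than $z$. So, for $\theta\in\B$,
\[\|\nabla f(\theta,x)-\varphi(x)\|^2\le\frac{\#\{r:|w_r^\top x|\le z\}}m+\frac{C_0^2R^2}{mz^2}.\]
Average this over the sample or over $\D$. The first term becomes an average of $m/2$ variables in $[0,1]$ with mean at most $z$, which are i.i.d.\ given $S$. By (B1), it is $\lesssim z+1/m\lesssim z$. Hence $\omega\lesssim C\sqrt z$, and the supremum in \eqref{eq:goal} is $\lesssim CR\sqrt z$.

Since $\|v_0\|\le1\le R$, both \eqref{eq:g2} and the second part of \eqref{eq:goal} hold for some $\gamma\lesssim C\tau\sqrt z\log n$. The assumption on the width says that $m\gtrsim C_{**}\bar R^8\tau^{6s+3}\log^6n$, which gives the first part.

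\smallskip
\emph{Step 4: conclusion.} By \eqref{eq:scales} and \eqref{eq:goal}, we can choose $C_{**}$, polynomial in $1/\varepsilon$ and $\log(2/\delta)$, so that $\gamma\le c$ and $C\gamma R/\sqrt\tau\le\lambda^s$. Theorem~\ref{th:track}, \eqref{eq:pop} and \eqref{eq:goal} give $\|f(\theta_k,\cdot)-\Phi\hat\theta_k\|_{L^2}\le3\lambda^s$. Adding \eqref{eq:linrisk} and using $\lambda\le1/T$ proves the theorem. \qed

\section{Appendix: Proof of Theorem~\ref{th:lower}}\label{app:lower}

Let $\chi=\E\zeta'(G)^2\in(0,1]$, where $G$ is standard Gaussian. Put $\Psi(\phi)=P_k(\chi\sin^2\phi)$. This is a trigonometric polynomial of degree at most $2k$, and $\Psi(0)=1$. Let $\phi_0\in[0,\pi/2]$ maximize $|\Psi|$. By Bernstein's inequality $\|\Psi'\|_\infty\le2k\|\Psi\|_\infty$, we have $|\Psi|\ge1/2$ within distance $1/(4k)$ of $\phi_0$. Put $\phi_1=\max(\phi_0,1/(8k))$ and $\pi_1=\sin^2\phi_1\ge(16k)^{-2}$.

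Let $\D$ have two orthonormal inputs $e_1,e_2$, with probabilities $\pi_1,1-\pi_1$ and labels $\bar y=\chi^s\pi_1^{s-1/2}\le1$ and $0$. Then $f^*$ is an eigenfunction of $\K$ with eigenvalue $\chi\pi_1$, and $\|f^*\|_{L^2}=(\chi\pi_1)^s$. Since $\K$ has rank at most $2$, \eqref{eq:source} holds.

Let $\hat\pi=\sin^2\hat\phi$, with $\hat\phi\in[0,\pi/2]$, be the frequency of $e_1$ in $S$. We have
\[\tfrac14(\hat\phi-\phi_1)^2\le4\sin^2\frac{\hat\phi-\phi_1}2=(\sqrt{\hat\pi}-\sqrt{\pi_1})^2+(\sqrt{1-\hat\pi}-\sqrt{1-\pi_1})^2.\]
The right side has expectation at most $(1-\pi_1)/n+\pi_1/n=1/n$. So $|\hat\phi-\phi_1|\le1/(8k)$ with probability at least $1-256k^2/n\ge3/4$. On this event, $|\Psi(\hat\phi)|\ge1/2$.

Now let $m\to\infty$. Since $\|\nabla f\|\le1$, the $k$ iterates are bounded uniformly in $m$. Since $\rho\to0$, \eqref{eq:rem} and \eqref{eq:duh} show that the NN differs from the linearized model by $o(1)$. In that model the two inputs do not interact, and $\|\varphi(e_1)\|^2\to\chi$. Hence $f(\theta_k,e_1)-\bar y\to-\bar y\,\Psi(\hat\phi)$ in probability. For large $m$, with probability at least $1/2$,
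\[\mathcal E(\theta_k)\ge\pi_1\bar y^2/8\ge\chi^{2s}(16k)^{-4s}/8.\]
This proves the theorem. \qed

\section{Appendix: Proof of Proposition~\ref{prop:rad}}\label{app:rad}

Let $\epsilon_i$ be independent random signs. We use the contraction lemma with an offset \cite[Lemma~5]{MZ}: if $|h_i(u)-h_i(u')|\le|\ell_i(u)-\ell_i(u')|$ for all $i,u,u'$, then for any function $F$,
\[\E\sup_u\Big[F(u)+\sum_i\epsilon_ih_i(u)\Big]\le\E\sup_u\Big[F(u)+\sum_i\epsilon_i\ell_i(u)\Big].\]
For $\varrho,z>0$, the penalty $z\|\theta\|^2$ splits over the neurons. Applying the lemma to each neuron gives
\[\E\sup_{\|\theta\|\le\varrho}\sum_i\epsilon_if(\theta,x_i)\le z\varrho^2+m\,\E\sup_u\Big[\frac{u^\top\sum_i\epsilon_ix_i}{\sqrt m}-z\|u\|^2\Big]=z\varrho^2+\frac n{4z}.\]
After optimizing $z$, the Rademacher complexity of the ball of radius $\varrho$ is at most $\varrho/\sqrt n$.

The truncated loss $\min(|f-y|^2,M^2)$ is $2M$-Lipschitz and takes values in $[0,M^2]$. By \cite[Thm.~3.3]{Mohri} and contraction, with probability $1-\delta'$ its generalization gap on that ball is at most
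\[4M\varrho/\sqrt n+M^2\sqrt{\log(1/\delta')/(2n)}.\]
Take a union bound over $\varrho=jM/4$, with $\delta'=2^{-j}\delta$ and $j\ge1$. For a given $\theta$, use $j=\lfloor4\|\theta\|/M\rfloor+1$. With $\ell=\log(2/\delta)\ge\log2$, the gap is at most
\[\frac{M^2}{\sqrt n}\Big(j+\sqrt{\frac{\ell+(j-1)\log2}2}\Big)\le\frac{M^2}{\sqrt n}\Big(1.3\,(j-1)+1+\sqrt{\ell/2}\Big)\le\frac{6M\|\theta\|}{\sqrt n}+3M^2\sqrt{\frac\ell{2n}}.\]
The empirical truncated loss is at most $L_S$. In both situations of the proposition, the population truncated loss is at least $L_\D$. \qed

\end{document}
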